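# A Faster Deterministic Algorithm for the Weight Distribution of Polar Codes with Arbitrary Dynamically Frozen Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that computes the entire weight distribution of any polar code of length $n$ in time $O(2^{0.327n})$, using exponential memory. The frozen set and the linear dynamic constraints are arbitrary, and the bound holds for every binary linear code. The polar coset algorithm of Yao, Fazeli and Vardy takes time $2^{n/2-o(n)}$ on rate-$1/2$ codes of growing minimum distance. We recover the weight enumerator from its first Taylor coefficients at six points, and obtain these coefficients by counting low-weight words and by summing quadratic Gauss sums in batches. We prove two further bounds. For codes of dimension $k\ge Rn$, with $R>0$ fixed, time $2^{(1-\varepsilon)k}n^{O(1)}$ and polynomial memory suffice, where $\varepsilon>0$ depends on $R$. For the frozen set of the self-dual Reed–Muller code and almost all dynamic constraints, time $O(2^{0.253n})$ suffices. All bounds are asymptotic.

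## I. Introduction

The weight distribution of a code lists how many codewords have each Hamming weight. It enters most bounds on maximum-likelihood decoding, and it is NP-hard to compute for general linear codes [1]. Listing the code or its dual takes about $2^{\min(k,n-k)}$ steps, which is $2^{n/2}$ at rate one half. Polar codes [2] have a recursive structure that can shorten this computation. In practice, however, they are often used with dynamically frozen bits, as in CRC-aided codes, polar subcodes and polarization-adjusted convolutional (PAC) codes. Every binary linear code of length $2^m$ has such a description [3], so little of the recursive structure need survive.

### A. Related Prior Work

Yao, Fazeli and Vardy [4] write a polar code $C$ as a union of $2^{\mathrm{MF}(C)}$ polar cosets, where $\mathrm{MF}(C)$ is its *mixing factor*. They obtain the weight distribution in $O(2^{\mathrm{MF}(C)}n^2)$ operations, for any frozen set and any dynamic constraints. For decreasing monomial codes they reduce the number of cosets through a transitive action of a group of affine maps. Liu, Ma and Yan [5] extend this reduction.

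Liu, Wu, Han and Niu [6] treat pre-transformed polar codes by a finer decomposition. They report a negligible gain for random pre-transformations and most PAC codes, and recover a factor of up to 16 for a length-128 PAC code by passing to an equivalent code. Other works compute low-weight terms [7], [8] or ensemble averages [9].

Some structured codes admit much faster methods. Dynamic programming on a trellis [10] is subexponential for Reed–Muller codes. A recent preprint [11, Thm. 5.1] states a subexponential bound for codes whose parity checks have bounded weight. We assume no such structure, and we do not improve on those bounds where they apply.

For a generic rate-$1/2$ code, splitting the coordinates into three parts in the manner of Williams [12] leads to a product of matrices of order $2^{n/6}$. The resulting exponent is $\omega/6$. It equals $0.375$ under the recently announced bound $\omega\le 9/4$ [13], and it cannot be less than $1/3$.

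Stabilizer decompositions also evaluate weight enumerators. Those of [14] give exponent $1/2$ at a general point, and $0.3963$ at a primitive eighth root of unity. The preprint [15] develops recursive decompositions and relates them to weight enumeration in its Section 5.2. We have seen that reduction but not the running times proved there, so we claim no comparison with [15].

### B. Our Contributions

Our main result, Theorem 1, computes the exact weight distribution of every polar code, under arbitrary linear dynamic constraints, in deterministic time $O(2^{0.327n})$ and exponential memory. This lowers the rate-$1/2$ exponent of [4] from $1/2$ to below $1/3$, without fast matrix multiplication.

The proof has three steps. First, we show that three short sets of coefficients determine the weight enumerator. Two of them count words of extreme weight in the code and in its dual, and the third consists of sums of Gauss sums. Next, we compute the third set with Walsh–Hadamard transforms. Finally, we introduce a parameter called the *splitting factor*, and give two procedures for counting low-weight words. One is fast when this parameter is large and the other when it is small.

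Theorem 2 uses polynomial memory, as [4] does. It is exponentially faster than the coset algorithm on every family of codes with rate bounded away from zero and growing minimum distance. Theorem 3 reaches exponent $0.253$ for almost all dynamic constraints on the self-dual Reed–Muller frozen set. This is close to the square root of both the cost of [4] and the size of any trellis for these codes. The Appendix gives a short proof of Conjecture 1 of [4].

Several ingredients are known. Completing a partial weight distribution through the MacWilliams identities goes back to Pless [16], and deterministic algorithms for the spectra of cyclic codes were studied by Barg and Dumer [17]. Our six points are the one-qubit stabilizer states, used for interpolation up to degree five in [18]. The remaining tools are credited where they appear.

### C. Notations

We write $|\mathbf v|$ for the weight of $\mathbf v$, $\mathbf v_S$ for its restriction to a set $S$ of coordinates, and $\bar S$ for the complement of $S$. For an $(n,k)$ binary linear code $C$, let $C|_S$ be its projection onto $S$, and let $C[S]$ be the subcode supported in $S$. Then

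$$\dim C|_S=k-\dim C[\bar S]=|S|-\dim C^\perp[S].\tag{1}$$

Logarithms are binary, $h$ is the binary entropy function, and $\iota=\sqrt{-1}$. Running times are for a random-access machine with exact integer arithmetic, charged by the bit. All $o(n)$ terms are uniform over codes.

## II. Polar Codes and the Mixing Factor

In this section we fix the class of codes and determine what the algorithm of [4] costs on it.

Let $n=2^m$, and let $G_n$ be the polar transformation matrix, with rows indexed from zero. Row $i$ is the evaluation on $\mathbb F_2^m$ of the product of those variables $x_j$ for which bit $j$ of $i$ is zero. A *polar code with dynamically frozen bits* is

$$C=\Big\{\mathbf uG_n:\ u_i=\sum_{j<i}t_{ij}u_j\ \text{ for all } i\in\mathcal F\Big\},\tag{2}$$

where $\mathcal F$ is the frozen set and $t_{ij}\in\mathbb F_2$. Conventional polar codes have all $t_{ij}=0$. The mixing factor $\mathrm{MF}(C)$ is the number of unfrozen indices below $\max\mathcal F$.

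**Lemma 1.** *If $C$ has dimension $0<k<n$ and minimum distance $d$, then $\mathrm{MF}(C)\ge k-2n/d$.*

*Proof.* Put $L=k-\mathrm{MF}(C)$. The last $L$ rows of $G_n$ come after every frozen index, so they belong to $C$. If $L\ge1$, choose $j$ with $2^j\le L<2^{j+1}$. Row $n-2^j$ has weight $n/2^j$, whence $d<2n/L$. ∎

Thus the coset algorithm visits $2^{k-o(n)}$ cosets whenever $d\to\infty$. The affine group has fewer than $2^{m(m+1)}$ elements. Merging the cosets in each of its orbits therefore lowers this exponent by only $O(\log^2 n)$.

## III. Recovering the Weight Distribution from Its Tails

In this section we reduce the entire distribution to three sets of coefficients. Let $D=\mathbf a+C$ be a coset of an $(n,k)$ code, and let $A_w=A_w(D)$ count its words of weight $w$. Put $W(x,y)=\sum_wA_wx^{n-w}y^w$, and define $B_w$ and $\Gamma_w$ by

$$W(x+y,\,x-y)=\sum_wB_wx^{n-w}y^w,\qquad W(x+y,\,\iota(x-y))=\sum_w\Gamma_wx^{n-w}y^w .$$

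The identity $(x+y)^{n-|\mathbf c|}(x-y)^{|\mathbf c|}=\sum_{\mathbf v}(-1)^{\mathbf c\cdot\mathbf v}x^{n-|\mathbf v|}y^{|\mathbf v|}$ gives

$$B_w=2^k\sum_{\mathbf v\in C^\perp,\ |\mathbf v|=w}(-1)^{\mathbf a\cdot\mathbf v},\tag{3}$$

$$\Gamma_w=\sum_{|\mathbf v|=w}\Phi(\mathbf v),\qquad\text{where}\quad \Phi(\mathbf v)=\sum_{\mathbf c\in D}\iota^{|\mathbf c|}(-1)^{\mathbf c\cdot\mathbf v}.\tag{4}$$

**Proposition 1.** *Let $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1/2$. Then $W$ can be computed in polynomial time from*

$$A_w,\ A_{n-w}\ \ (w\le\alpha n),\qquad B_w,\ B_{n-w}\ \ (w\le\beta n),\qquad \Gamma_w\ \ (w<\gamma n).$$

*Proof.* After taking real and imaginary parts, the data form a linear system for the coefficients of $W$, with integer entries of $O(n)$ bits. It suffices to show that its rational solution is unique.

Let the form $E(x,y)$ be the difference of two solutions. Put $e_1=\lfloor\alpha n\rfloor+1$, $e_2=\lfloor\beta n\rfloor+1$ and $e_3=\lceil\gamma n\rceil$. The first two sets of data show that $(xy)^{e_1}$ and $(x^2-y^2)^{e_2}$ divide $E$. The third shows that $(x+\iota y)^{e_3}$ divides $E$. Since $E$ is real, so does $(x-\iota y)^{e_3}$. These factors are pairwise coprime and have total degree $2(e_1+e_2+e_3)>n$. Hence $E=0$. ∎

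**Example 1.** Take the $(8,4)$ extended Hamming code, with $\alpha=\beta=3/16$ and $\gamma=1/8$. The data are $A_0=A_8=1$, $B_0=B_8=\Gamma_0=16$, and $A_1=A_7=B_1=B_7=0$. They force $W=x^8+14x^4y^4+y^8$, although no word of weight four has been counted.

For $D=C$, the first two sets of data are obtained by counting low-weight words in the four cosets

$$C,\qquad \mathbf 1+C,\qquad C^\perp,\qquad \mathbf 1+C^\perp .\tag{5}$$

## IV. Computing the Tail of Gauss Sums

In this section we compute $\Gamma_w$ for a linear code in far fewer steps than the $\binom nw$ terms of (4). We start with two combinatorial tools that are also used later.

### A. Blocks and Profiles

Put $b=\lceil\sqrt n\rceil$. Fix a partition of the coordinates into at most $b$ *blocks*, each of size at most $b$. The *profile* of a vector is the list of its weights on the blocks. There are at most $(b+1)^b=2^{o(n)}$ profiles, so we may treat them one at a time. For a profile $p$ and a union $U$ of blocks, $p(U)$ denotes the weight that $p$ places on $U$.

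**Lemma 2.** *Give each block one of three labels, independently at random. Consider a bounded number of functions of the labelling, each of which changes by $O(b)$ when one label changes. For some labelling, all of them are within $O(n^{3/4})$ of their expectations.*

*Proof.* By the Efron–Stein inequality, each function has variance $O(b^3)$. Apply Chebyshev's inequality and a union bound. ∎

The next lemma is a partition version of the set-inclusion families of Fomin, Gaspers, Lokshtanov and Saurabh [19].

**Lemma 3.** *Let $w\le s\le n$. The vectors of length $n$ and weight $w$ can be partitioned into at most $2^{o(n)}\binom nw/\binom sw$ cells, some possibly empty. Each cell comes with a set of at most $s$ coordinates that contains the supports of all its members. Generating the description of a cell, and testing membership in it, each take time $2^{o(n)}$.*

*Proof.* Assume $w<n$, put $\eta=(s-w)/(n-w)$, and fix a profile $(w_j)$. For block $j$, of size $n_j$, let $s_j=w_j+\lfloor\eta(n_j-w_j)\rfloor$. A random $s_j$-subset of the block contains a given $w_j$-subset with probability

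$$\rho_j=\binom{n_j-w_j}{s_j-w_j}\Big/\binom{n_j}{s_j}.$$

The greedy algorithm therefore covers all $w_j$-subsets by at most $\lceil b/\rho_j\rceil$ sets of size $s_j$, in time $2^{O(b)}$. Assign each $w_j$-subset to the first set that contains it. A cell is specified by choosing one set in each block. It consists of the vectors of this profile that are assigned to the chosen sets.

We have $s-b\le\sum_js_j\le s$, and so $\prod_j\binom{n_j}{s_j}\le n^b\binom ns$. The entropy estimates for binomial coefficients give

$$\prod_j\binom{n_j-w_j}{s_j-w_j}\ge2^{(n-w)h(\eta)-O(b\log n)}\ge2^{-o(n)}\binom{n-w}{s-w}.$$

The number of cells is thus at most $2^{o(n)}\binom ns/\binom{n-w}{s-w}=2^{o(n)}\binom nw/\binom sw$. ∎

### B. Summing Gauss Sums in Batches

Let $D=C$. A single value of $\Phi$ is a quadratic Gauss sum, which is known to be computable in polynomial time; see Vertigan [20] for $\Phi(\mathbf 0)$. We need to add up many values at once.

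**Lemma 4.** *Let $\mathcal X$ be a set of vectors supported in $S$, and let $\mathcal Y$ be any set of vectors, both given as lists. Then $\sum_{\mathbf u\in\mathcal X,\,\mathbf v\in\mathcal Y}\Phi(\mathbf u+\mathbf v)$ can be computed in time $(2^{|S|}+|\mathcal Y|)\,n^{O(1)}$.*

*Proof.* We use the identity

$$\iota^{|\mathbf c+\mathbf c'|}=\iota^{|\mathbf c|}\,\iota^{|\mathbf c'|}\,(-1)^{\mathbf c\cdot\mathbf c'}.\tag{6}$$

Write $C=C_0\oplus C_1$ with $C_1=C\cap C^\perp$. By (6), $\Phi(\mathbf v)$ is the product of the corresponding sums over $C_0$ and $C_1$.

On $C_1$, the function $\iota^{|\mathbf c|}$ is a character. The sum over $C_1$ therefore equals $|C_1|$ when $\mathbf v$ lies in a certain affine subspace $\mathcal L$, and vanishes otherwise.

On $C_0$, the dot product is nondegenerate. So there is a linear map $\pi:\mathbb F_2^n\to C_0$ with $\mathbf c\cdot\pi\mathbf v=\mathbf c\cdot\mathbf v$ for all $\mathbf c\in C_0$. By (6), the sum over $C_0$ equals $\iota^{-|\pi\mathbf v|}\sum_{\mathbf c\in C_0}\iota^{|\mathbf c+\pi\mathbf v|}$. Consequently

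$$\Phi(\mathbf v)=K\,q(\mathbf v)\,1_{\mathcal L}(\mathbf v),\qquad q(\mathbf v)=\iota^{-|\pi\mathbf v|},\qquad K=|C_1|\sum_{\mathbf c\in C_0}\iota^{|\mathbf c|}.$$

Linear algebra gives $\mathcal L$ and $\pi$. It also splits $C_0$ into mutually orthogonal subspaces of dimension at most two. The sum in $K$ factors over them, so $K$ is found in polynomial time.

Applying (6) once more gives $q(\mathbf u+\mathbf v)=q(\mathbf u)q(\mathbf v)(-1)^{\mathbf u\cdot\pi\mathbf v}$. The required sum is therefore

$$K\sum_{\mathbf v\in\mathcal Y}q(\mathbf v)\sum_{\mathbf u\in\mathbb F_2^S\cap(\mathbf v+\mathcal L)}1_{\mathcal X}(\mathbf u)\,q(\mathbf u)\,(-1)^{\mathbf u\cdot\pi\mathbf v}.$$

The inner range is either empty or a coset of a subspace $N\subseteq\mathbb F_2^S$ that does not depend on $\mathbf v$. Choose an origin in each coset of $N$, and compute the Walsh–Hadamard transform of $1_{\mathcal X}q$ on that coset. This takes total time $2^{|S|}n^{O(1)}$. Each nonempty inner sum is then one table entry, up to a known sign. ∎

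**Proposition 2.** *Fix $0<\gamma\le1/2$. For every linear code, all $\Gamma_w$ with $w\le\gamma n$ can be computed in time $2^{Y(\gamma)n+o(n)}$, where*

$$Y(\gamma)=h(\gamma)\Big(1-\tfrac12\,h\big(\gamma/h(\gamma)\big)\Big).$$

*Proof.* Fix a profile $p$ of weight $w$. By Lemma 2, some union $U$ of blocks has $|U|=n/2+o(n)$ and $p(U)=w/2+o(n)$. We find it by trying all unions. Let $\mathcal Y$ consist of the vectors supported in $\bar U$ that agree with $p$ there. Then $|\mathcal Y|\le2^{h(\gamma)n/2+o(n)}$.

Put $s=\lfloor h(\gamma)|U|\rfloor$. This exceeds $p(U)$ for large $n$, because $h(\gamma)>\gamma$. Apply Lemma 3 to the vectors of weight $p(U)$ on $U$. The ratio $\binom{|U|}{v}/\binom sv$ is nondecreasing in $v$, so the number of cells is at most

$$2^{\frac n2h(\gamma)\,[\,1-h(\gamma/h(\gamma))\,]+o(n)}.$$

For each cell, scan at most $2^s$ vectors to find the set $\mathcal X$ of its members that agree with $p$ on $U$. Then apply Lemma 4. This costs $2^{h(\gamma)n/2+o(n)}$ per cell. Every vector of profile $p$ occurs exactly once as $\mathbf u+\mathbf v$, so summing over cells and profiles gives $\Gamma_w$ in the stated time. ∎

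## V. Counting Low-Weight Words

In this section we handle the cosets in (5). An arbitrary code may have too many low-weight words to list within our time bound. We show that in this case they can be counted without being listed.

### A. The Splitting Factor

**Definition 1.** Let $U$ contain each block independently with probability $1/2$. The *splitting factor* of $C$ is $\kappa(C)=\frac1n\,\mathbb E\dim C[U]$.

It can be computed exactly in time $2^{o(n)}$. Taking expectations in (1) gives

$$\mathbb E\dim C|_U=\big(\tfrac12-\kappa(C^\perp)\big)n,\qquad \kappa(C^\perp)=\kappa(C)+\tfrac12-\tfrac kn .\tag{7}$$

Both procedures below depend on a labelling of the blocks. Every labelling gives the correct count, and only the running time varies. For each profile we run all of the at most $3^b$ labellings in parallel, and stop when the first one finishes. It is therefore enough to show that one fast labelling exists.

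### B. Large Splitting Factor

**Proposition 3.** *Let $D$ be a coset of $C$, and let $w\le\alpha n$. Then $A_w(D)$ can be computed in time $2^{En+o(n)}$, where*

$$E=\alpha+\big(\tfrac12-\kappa(C^\perp)\big)\log\tfrac54 .$$

*Proof.* Fix a profile $p$ of weight $w$ and a union $U$ of blocks. Put $r=\dim C|_U$. A word of $D|_U$ is determined by its entries on an information set of $C|_U$. We can thus list the words of $D|_U$ that agree with $p$ by trying

$$\sum_{j\le p(U)}\binom rj\le4^{p(U)}(5/4)^r$$

patterns. Do the same on $\bar U$.

Two listed words form a word of $D$ exactly when their partial syndromes add up to the syndrome of $D$. Sort both lists by partial syndrome, and add the products of the sizes of matching groups. This counts the words of profile $p$.

By Lemma 2 and (7), some $U$ has weight $w/2+o(n)$ and rank $(\frac12-\kappa(C^\perp))n+o(n)$ on both sides. For this $U$, both searches have size at most $2^{En+o(n)}$. ∎

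### C. Small Splitting Factor

For blocks of size one, the following inequality is due to Samorodnitsky [21]; see also [22]. We include a proof, and extend it to larger blocks so that our algorithm needs no randomness.

**Lemma 5.** *Give block $j$ a number $z_j\in[0,1]$, and let $w_j(\mathbf c)$ be the weight of $\mathbf c$ on that block. Let $U$ contain block $j$ with probability $\lambda_j=\log(1+z_j)$, independently for each $j$. Then*

$$\log\sum_{\mathbf c\in C}\prod_jz_j^{w_j(\mathbf c)}\le\mathbb E\dim C[U].$$

*Proof.* For $\mathbf y\in[0,1]^n$, put $F(\mathbf y)=\log\sum_{\mathbf c\in C}\prod_iy_i^{c_i}$, with $0^0=1$. As a function of one variable $y_i$, it has the form $\log(P+Qy_i)$ with $P\ge1$ and $Q\ge0$. The expansion

$$y^c=\tfrac{1+y}2+\tfrac{1-y}2(-1)^c\qquad(c\in\{0,1\})\tag{8}$$

writes $P-Q$ as a nonnegative combination of character sums over $C$. Each such sum is $0$ or $|C|$, so $Q\le P$.

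Let $\lambda=\log(1+y_i)$. The concave function $(1+\xi)^\lambda$ agrees with $1+y_i\xi$ at $\xi=0$ and $\xi=1$, and hence dominates it in between. Taking $\xi=Q/P$ gives

$$\log(P+Qy_i)\le(1-\lambda)\log P+\lambda\log(P+Q).$$

Applying this to each variable in turn yields $F(\mathbf y)\le\mathbb E\dim C[S]$. Here $S$ contains each coordinate $i$ independently, with probability $\log(1+y_i)$.

Now take $y_i=z_j$ on block $j$. Adding a coordinate $i$ to $S$ raises $\dim C[S]$ by one if some word of $C[S\cup\{i\}]$ is nonzero at $i$, and by zero otherwise. This increment is nondecreasing in $S$.

Fix $S$ outside block $j$, and reveal the coordinates of that block in order. Each is present with probability $\lambda_j$. Its increment is at most what it would be if all earlier coordinates of the block were present. The expected gain is thus at most $\lambda_j$ times the gain from adding the whole block. So making block $j$ all-or-nothing cannot decrease the expectation. Doing this for every block proves the lemma. ∎

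The next procedure is Dumer's syndrome matching on a punctured code [23]. Lemma 5 gives a worst-case bound for it.

**Proposition 4.** *Let $D$ be a coset of $C$, and let $w\le\alpha n$ with $\alpha\le1/2$. Then $A_w(D)$ can be computed in time $2^{En+o(n)}$, where*

$$E=\max\big\{\tfrac7{16}h(\alpha),\ \kappa(C)+1.3402\,\alpha\big\}.$$

*Proof.* Fix a profile $p$ of weight $w$. Divide the blocks into three unions $U_1,U_2,U_3$, and put $V=U_1\cup U_2$. List the vectors on $U_1$ that agree with $p$, and likewise on $U_2$. By sorting partial syndromes with respect to $C|_V$, generate all pairs that form a word of $D|_V$. Generate all extensions of each pair to a word of $D$, and count those of profile $p$.

Every generated pair has at least one extension. Up to a polynomial factor, the time is therefore the size of the two lists plus the number $M$ of words of $D$ that agree with $p$ on $V$.

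Put $z=2^{3/7}-1$. Then

$$M\le z^{-p(V)}\sum_{\mathbf c\in D}z^{|\mathbf c_V|}\le z^{-p(V)}\,2^{f(V)},\qquad f(V)=\log\sum_{\mathbf c\in C}z^{|\mathbf c_V|}.$$

The second inequality follows from (8), since passing from $C$ to $D$ can only change the signs of the character sums.

Assign the blocks independently to $U_1,U_2,U_3$ with probabilities $\frac7{16},\frac7{16},\frac18$. Apply Lemma 5 with $z_j=z$ on $V$ and $z_j=1$ elsewhere, and average over $V$. Each block is then included independently with probability $\frac78\cdot\frac37+\frac18=\frac12$. Hence $\mathbb Ef(V)\le\kappa(C)n$.

Changing one label changes $f$ by at most $b\log(1/z)$. By Lemma 2, some labelling satisfies

$$f(V)\le\kappa(C)n+o(n),\qquad |U_l|=\tfrac7{16}n+o(n),\qquad p(U_l)=\tfrac7{16}w+o(n)\qquad(l=1,2).$$

For this labelling the lists have size at most $2^{7h(\alpha)n/16+o(n)}$, and

$$\log M\le\kappa(C)n+\tfrac78\log(1/z)\,w+o(n).$$

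Finally, $\frac78\log(1/z)=1.34012\ldots<1.3402$. ∎

## VI. The Main Theorem: Computing the Entire Weight Distribution

We now combine the preceding three sections.

**Theorem 1.** *The entire weight distribution of any binary linear code of length $n$ can be computed deterministically from a generator matrix in time and memory $O(2^{0.327n})$. In particular, this holds for every polar code (2), with any frozen set and any linear dynamic constraints.*

The steps are shown in Algorithm 1. It uses the splitting factor to divide the work between the code and its dual.

> **Algorithm 1.** Weight distribution of an $(n,k)$ code $C$
>
> 1. If $k>n/2$, run the algorithm on $C^\perp$ and return the MacWilliams transform of the result.
> 2. Compute $\kappa=\kappa(C)$, and set $\gamma=0.121$.
> 3. If $\kappa\ge0.073$, set $\alpha=\beta=0.1895$. Otherwise set $\alpha=0.213-0.322\kappa$ and $\beta=0.166+0.322\kappa$.
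> 4. Count the words of each weight $w\le\alpha n$ in $C$ and in $\mathbf 1+C$. Use Proposition 3 if $\kappa\ge0.073$, and Proposition 4 otherwise.
> 5. Count the words of each weight $w\le\beta n$ in $C^\perp$ and in $\mathbf 1+C^\perp$, by Proposition 3.
> 6. Compute $\Gamma_w$ for $w<\gamma n$, by Proposition 2.
> 7. Recover the weight distribution by Proposition 1.

*Proof of Theorem 1.* In both branches $\alpha+\beta+\gamma=1/2$, so the output is correct. After step 1 we have $k\le n/2$, and (7) gives $\kappa(C^\perp)\ge\kappa$. Step 6 has exponent $Y(0.121)<0.3265$. It remains to bound steps 4 and 5, for which we use $\log\frac54<0.32193$.

*Case 1: $\kappa\ge0.073$.* Both splitting factors are at least $0.073$. By Proposition 3, both steps have exponent at most

$$0.1895+0.427\cdot0.32193<0.32697 .$$

*Case 2: $\kappa<0.073$.* By Proposition 3 applied to $C^\perp$, step 5 has exponent at most

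$$0.166+0.322\kappa+0.32193\,(\tfrac12-\kappa)<0.32698 .$$

For step 4, the two terms in Proposition 4 satisfy

$$\tfrac7{16}h(\alpha)\le\tfrac7{16}h(0.213)<0.3269,\qquad \kappa+1.3402\,(0.213-0.322\kappa)<0.32697 .$$

The last expression increases with $\kappa$, so it suffices to evaluate it at $\kappa=0.073$.

The total time is at most $2^{0.32698n+o(n)}=O(2^{0.327n})$. ∎

## VII. Further Applications of the Method

### A. Every Rate, in Polynomial Memory

At low rates, the bound of Theorem 1 exceeds the size of the code. Interpolation still gives an exponential saving there.

**Theorem 2.** *For each fixed $0<R\le1$ there is an $\varepsilon>0$ with the following property. The weight distribution of any $(n,k)$ binary linear code with $k\ge Rn$ can be computed deterministically in time $2^{(1-\varepsilon)k}n^{O(1)}$ and polynomial memory.*

By Lemma 1, this time is $2^{(1-\varepsilon+o(1))\mathrm{MF}(C)}$ for polar codes of rate at least $R$ whose minimum distance grows. Savings of a similar form are known for Hamming nearest-neighbor search [24].

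The proof uses disjoint independent sets, as the Brouwer–Zimmermann algorithm does [25]. We find them by Edmonds' matroid partition algorithm [26]. Given a matrix and an integer $t$, it returns in polynomial time either a partition of the columns into $t$ independent sets, or a set $T$ of columns of rank less than $|T|/t$.

*Proof.* Put $t=\lceil2/R\rceil$, and choose a rational $\beta\in(0,1/2)$ with $h(\beta)\le R/4$. Let $\eta=1-h(\frac12-\beta)$ and $\varepsilon=\eta/(2t)$. Note that $\varepsilon\le1/4$.

Start with $U$ equal to the set of all coordinates. Apply Edmonds' algorithm to the columns in $U$ of a generator matrix of $C[U]$. If it returns a set $T$, remove $T$ from $U$ and repeat. Each removal lowers $\dim C[U]$ by less than $|T|/t$. We end with a partition of $U$ into $t$ independent sets, of sizes $n_1,\dots,n_t$, and with

$$n':=|U|\ \ge\ k':=\dim C[U]\ \ge\ k-n/t\ \ge\ k/2 .$$

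Run through the $2^{k-k'}$ cosets of $C[U]$ in $C$. Each is constant outside $U$, so we may regard it as a coset of length $n'$ and shift its weights afterwards. We apply Proposition 1 to it with $\alpha=\frac12-\beta$ and $\gamma=0$. The required $B_w$ follow from (3) by scanning $O(2^{h(\beta)n})$ vectors, and $2^{h(\beta)n}\le2^{k/4}\le2^{k'-\varepsilon k}$.

For a required $A_w$, consider each of the polynomially many ways to distribute the weight as $w_1+\dots+w_t$ over the independent sets. Since $\min(w,n'-w)\le(\frac12-\beta)n'$,

$$\prod_j\binom{n_j}{w_j}2^{-n_j}\le\binom{n'}w2^{-n'}\le2^{-\eta n'}.$$

Some factor, say the $j$th, is therefore at most $2^{-\eta n'/t}\le2^{-\varepsilon k}$. By independence, exactly $2^{k'-n_j}\binom{n_j}{w_j}\le2^{k'-\varepsilon k}$ words of the coset have weight $w_j$ on the $j$th set. Generate them one at a time, and count those with weights $(w_1,\dots,w_t)$.

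Each coset thus takes time $2^{k'-\varepsilon k}n^{O(1)}$, and no list is stored. ∎

### B. Random Dynamic Constraints

Let $m$ be odd, and let $\mathcal F$ consist of the indices with fewer than $m/2$ ones in their binary expansion. This is the frozen set of the self-dual Reed–Muller code. Its mixing factor is $n/2-\sqrt{2n}+1$ for all dynamic constraints [4].

**Theorem 3.** *There is a deterministic algorithm that computes the weight distribution of every code (2) with this frozen set. For all but a fraction $2^{-n}$ of the choices of $(t_{ij})$, it runs in time $O(2^{0.253n})$. For the same choices, every trellis of the code, in every coordinate order, has at least $2^{n/2-o(n)}$ states.*

*Proof.* Put $\delta=\max_{|S|=n/2}\dim C[S]$. Since $k=n/2$, equation (1) shows that $C^\perp$ has the same value of $\delta$.

**Claim 1.** *The weight distribution can be computed in time $2^{0.2526n+\delta+o(n)}$.*

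Take $\alpha=\beta=0.21125$ and $\gamma=0.0775$, for which $Y(\gamma)<0.2526$. We count the words of weight $w\le\alpha n$ in each coset (5) by Prange's method [27]. Apply Lemma 3 with $s=n/2$. For each cell, solve a linear system to find the at most $2^\delta$ words of the coset supported in the cell's coordinate set. Count those that belong to the cell. The number of cells has exponent at most $h(\alpha)-\frac12h(2\alpha)<0.2526$. Propositions 1 and 2 now give the claim.

**Claim 2.** *Let $\Delta=\max_{0\le i\le n}\big(\frac{n-i}2-|\mathcal F\cap[i,n)|\big)$. For uniformly random $(t_{ij})$, we have $\delta<2\Delta+2+3\sqrt n$ with probability at least $1-2^{-n}$.*

Let $V_i$ be the span of rows $i,\dots,n-1$ of $G_n$. A translation of $\mathbb F_2^m$ sends a monomial to a sum of its divisors, so it preserves $V_i$. Fix $S$ of size $n/2$. A random translate of an information set of $V_i$ is again an information set, and it meets $S$ in $(n-i)/2$ positions on average. A word of $V_i[S]$ is determined by these positions. Hence $\dim V_i[S]\le(n-i)/2$.

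Call the first nonzero position of $\mathbf u$ the *leading index* of $\mathbf uG_n$. An $r$-dimensional space $Z$ has $r$ leading indices $i_1<\dots<i_r$. It has $2^{r(r-1)/2}$ ordered bases whose $a$th member has leading index $i_a$. The number of such spaces supported in $S$ is therefore at most

$$2^{-r(r-1)/2}\prod_a2^{(n-i_a)/2}.$$

For a frozen index $i$, requiring its constraint to hold on $Z$ imposes a linear system of rank $|\{a:i_a<i\}|$ on $(t_{ij})_j$. So

$$\Pr[Z\subseteq C]\le\prod_a2^{-|\mathcal F\cap(i_a,n)|}.$$

For each $a$ we have $\frac{n-i_a}2-|\mathcal F\cap(i_a,n)|\le\Delta+\frac12$. There are at most $4^n$ choices of $S$ and of the leading indices. Therefore

$$\Pr[\delta\ge r]\le4^n\,2^{-r(r-2\Delta-2)/2}.$$

Taking $r=\lceil2\Delta+2+3\sqrt n\,\rceil$ proves the claim.

It remains to bound $\Delta$. Divide the indices into intervals according to their top $\lceil\log m\rceil$ bits. Each interval has length at most $n/m$. In each, the frozen fraction is $\frac12+O(\log m/\sqrt m)$, because every value of the weight of the remaining bits has probability $O(1/\sqrt m)$. Thus $\Delta=o(n)$, and the two claims give the running time.

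Finally, let $S$ be the first half of the coordinates in any order. Every trellis has at least $2^{k-\dim C[S]-\dim C[\bar S]}\ge2^{n/2-2\delta}$ states at that depth [10]. ∎

## VIII. Conclusion

The entire weight distribution of a polar code with arbitrary linear dynamic constraints can be computed deterministically in time $O(2^{0.327n})$. The algorithm interpolates the weight enumerator at six points, and uses the splitting factor to decide how to count low-weight words. The same interpolation gives an exponential saving in polynomial memory at every fixed positive rate. It also gives exponent $0.253$ for almost all constraints on the self-dual Reed–Muller frozen set.

The subexponential factors in Theorems 1 and 3 are large, and we have not computed new distributions at practical lengths. Reducing these factors, and narrowing the gap between the two exponents, are natural next steps.

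## Appendix: The Largest Mixing Factor for Even $m$

The following statement is Conjecture 1 of [4]. It is not used above.

**Proposition 5.** *Let $m=2t$ with $t\ge2$. The largest mixing factor of a decreasing monomial code of length $n=2^m$ and dimension $k\le n/2$ is $n/2-2^{t+1}+2$.*

*Proof.* In such a code, a frozen monomial stays frozen when it is multiplied by a variable, or when one of its variables is replaced by an unused variable of larger index. The number $L=k-\mathrm{MF}(C)$ is the least value of $\sum_{j\in J}2^j$ over frozen monomials $\prod_{j\in J}x_j$. We must show that $(n/2-k)+L\ge2^{t+1}-2$, so assume $L\le2^{t+1}-3$.

Suppose first that $L\ge2^t$. Some frozen monomial divides $x_0\cdots x_t/x_j$ with $j\ge1$, so $x_0x_2\cdots x_t$ is frozen. Then all monomials of degree above $t$ are frozen, as are those of degree $t$ not divisible by $x_0x_1$. This gives

$$n/2-k\ge\tfrac12\tbinom{2t}t-\tbinom{2t-2}{t-2}=\tbinom{2t-2}{t-1}\ge2^t-2,$$

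which suffices.

If $L<2^t$, then $x_0\cdots x_{t-1}$ is frozen, and $n/2-k\ge\frac12\binom{2t}t$. This suffices unless $t=3$ and $L\le3$, or $t=2$ and $L\le2$. In the first case $x_0x_1$ is frozen and $k\le7$. In the second, $x_1$ is frozen and $k\le2$. Both satisfy the bound, since $\mathrm{MF}(C)\le k$.

For equality, take the monomials of degree at most $t-1$ in $x_1,\dots,x_{m-1}$, with or without the factor $x_0$. They generate a decreasing code with $k=n/2$ and $L=2^{t+1}-2$. ∎
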